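\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bp}{B_{\mathrm p}}
\newcommand{\Cp}{C_{\mathrm p}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact noise analysis of gradient-based optimization algorithms:\\ A two-index multiplier approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case effect of additive noise on time-invariant gradient-based algorithms for smooth strongly convex minimization. Michalowsky, Scherer and Ebenbauer bound this $H_2$-level by linear matrix inequalities built on Zames--Falb multipliers. We add constraints that compare two continuations of the same noise history. The resulting inequalities are necessary and sufficient when the worst case is taken over all dimensions and all white martingale-difference noise. The new constraints are needed: for condition ratio $\kappa$, the level of the Triple Momentum Method has a closed form of order $\kappa^{-1/4}$, whereas the Zames--Falb bound stays away from zero. We also find, up to a constant factor, the smallest level compatible with a prescribed convergence rate, among algorithms of any order.
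\end{abstract}

\section{Introduction}
A gradient-based algorithm is judged by how fast it converges and by how much error remains when its gradients are noisy. If its coefficients are constant, it is a linear system in feedback with the gradient, and both questions can be studied with integral quadratic constraints (IQCs)~\cite{LRP}. Michalowsky, Scherer and Ebenbauer~\cite{MSE} developed such a framework with causal and anticausal Zames--Falb multipliers. They give linear matrix inequalities (LMIs) that are sufficient for a convergence rate, for an $H_2$-level, and for the existence of an algorithm meeting both specifications \cite[Theorems 5, 6 and 8]{MSE}.

The noise-free part is now well understood. The Zames--Falb stability test is exact if the dimension is unrestricted~\cite{KS}, though not for scalar loops~\cite{Kh}. Synthesis for the rate is convex~\cite{SE}, the rate of the Triple Momentum Method~\cite{TMM} is optimal in high dimension~\cite{DT}, and the exact rate of Nesterov's method is the subject of~\cite{PS}. For noise and non-quadratic objectives, the general tools we know give only upper bounds \cite{AFGO,MSE,MRJ,VSL}. They are tight in order for some methods~\cite{MRJ}. On the other hand, \cite{MSE} reports a large gap between its bounds and simulations, and leaves open how much of it is due to the test. Finite-horizon problems with a random initial state are treated in~\cite{AGES}.

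Our contributions are as follows. We introduce multipliers with two indices, which act on conditional expectations of future signals (Lemma~\ref{lem:iqc}). With them, the sufficient condition of \cite[Theorem 6]{MSE} is replaced by a necessary and sufficient one (Theorem~\ref{thm:main}). The main step is to construct a smooth objective function and a white noise that realize a prescribed impulse response over an infinite horizon (Proposition~\ref{prop:real}). We compute the exact level of the Triple Momentum Method (Theorem~\ref{thm:tmm}) and show that the test of~\cite{MSE} overestimates it by an unbounded factor, whatever the multiplier length (Corollary~\ref{cor:gap}). We then solve the joint design problem up to a constant factor (Theorem~\ref{thm:design}) and extend the exact test to structured objectives (Theorem~\ref{thm:struct}).

Several ingredients come from earlier work. Inequalities between different noise scenarios appear in stochastic performance estimation \cite{TB,RCH}. Impulse responses are a classical tool in robust $H_2$-analysis~\cite{PF}. Turning a dual solution into a high-dimensional function is the idea behind \cite{THG,KS}.

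\section{Preliminaries}
\subsection{Notation}
For matrices of equal size, $\ip UV=\tr(U^\top V)$ and $\|U\|^2=\ip UU$. For sequences, $\|U\|_2^2=\sum_{s\ge0}\|U_s\|^2$. A matrix is Schur if its spectral radius is below one. Given a filtration $(\cF_k)$, we write $\E_k=\E[\,\cdot\mid\cF_k]$.

\subsection{The objective functions}
Fix $L>m>0$ and put $\mu=L-m$, $\kappa=L/m$. The class $\mathcal S_{m,L}$ consists of the $m$-strongly convex $C^2$ functions with $L$-Lipschitz gradient. If $H\in\mathcal S_{m,L}$ has the minimizer $z^\star$, then $h(y)=H(z^\star+y)-H(z^\star)-\frac m2\|y\|^2$ belongs to
\[
\cH=\{h\in C^2 : h\text{ convex},\ \nabla h\ \mu\text{-Lipschitz},\ h(0)=0,\ \nabla h(0)=0\},
\]
and every $h\in\cH$ arises in this way. To a point $y$ we associate
\begin{equation}\label{eq:ab}
b=\nabla h(y),\qquad a=\mu y-b,\qquad \varphi=\mu h(y)-\tfrac12\|b\|^2,\qquad \psi=\ip ab-\varphi .
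\end{equation}
Let primes refer to a second point $y'$. The inequality $h(y)\ge h(y')+\ip{b'}{y-y'}+\|b-b'\|^2/(2\mu)$ of \cite[Theorem 2.1.5]{Nes} becomes
\begin{equation}\label{eq:fy}
\ip a{b'}\le\varphi+\psi'.
\end{equation}
Taking $y'=0$ or $y=0$ gives $\varphi,\psi\ge0$. Moreover, $\varphi+\psi=\ip ab\le\mu^2\|y\|^2/4$.

\subsection{Robust stability via Zames--Falb multipliers}
A Zames--Falb multiplier is a Laurent polynomial $\pi(z)=\sum_j\pi_jz^j$ with $\pi_j\le0$ for $j\ne0$ and $\pi(1)\ge0$. We use the following standard result, see \cite[Theorem 1, and Theorem 4 with $\rho=1$]{MSE}.

\begin{lemma}\label{lem:zf}
Let $A_0$ be Schur and $G(z)=C(zI-A_0)^{-1}B$. Suppose that, for some Zames--Falb multiplier $\pi$, the Hermitian part of $\pi(z)(\mu G(z)-I)$ is negative definite for all $|z|=1$. Then, for each $h\in\cH$, the loop $y=Gb+y_{\rm in}$, $b_k=\nabla h(y_k)$ has finite $\ell_2$-gain from $y_{\rm in}$ to $y$.
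\end{lemma}

\section{Problem formulation}
Following~\cite{MSE}, consider algorithms
\begin{equation}\label{eq:alg}
x_{k+1}=Ax_k+B\nabla H(Cx_k)+\Bp w_k,\qquad z_k=Dx_k,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times p}$, $C,D\in\R^{p\times n}$ and $\Bp\in\R^{n\times q}$, for which some $D^\dagger$ satisfies
\begin{equation}\label{eq:equil}
AD^\dagger=D^\dagger,\qquad CD^\dagger=DD^\dagger=I_p .
\end{equation}
We let all signals be matrices with $d$ columns, so that $H$ is defined on $\R^{p\times d}$. This amounts to taking Kronecker products with $I_d$. Shifting the state by $D^\dagger z^\star$ and starting at the equilibrium gives
\begin{equation}\label{eq:sys}
x_{k+1}=A_0x_k+Bb_k+\Bp w_k,\qquad y_k=Cx_k,\qquad b_k=\nabla h(y_k),\qquad x_0=0,
\end{equation}
with $A_0=A+mBC$ and $h\in\cH$. The performance output is $\Cp x_k$. \emph{Gradient noise} means $\Bp=B$ and $\Cp=D$.

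\begin{definition}[White noise]\label{def:noise}
A process $w_k\in\R^{q\times d}$ is \emph{white} if $w_k$ is $\cF_{k+1}$-measurable and, conditionally on $\cF_k$, its entries are uncorrelated with mean $0$ and variance $1/d$.
\end{definition}
In particular $\E_kw_kw_k^\top=I_q$. The conditional law may depend on the past, as it does for sampled gradients.

\begin{definition}[Worst-case $H_2$-level]
For a matrix $\Gamma$ let
\[
\cJ(\Gamma)=\sup\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\E\|\Gamma x_k\|^2 ,
\]
where the supremum is over all $d\ge1$, all $h\in\cH$ and all white $w$. We put $\gamma_\star=\cJ(\Cp)^{1/2}$ if $\cJ(I)<\infty$, and $\gamma_\star=\infty$ otherwise.
\end{definition}
The condition $\cJ(I)<\infty$ takes the place of the stability requirement in~\cite{MSE}. The analysis problem is to compute $\gamma_\star$. The design problem is to minimize $\gamma_\star$ for gradient noise among algorithms with \emph{rate} $\rho$. By this we mean that, for $w=0$, every $h\in\cH$ and every initial state, $\|x_k\|=O(\rho^k)$ in~\eqref{eq:sys}.

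\section{Reformulation in terms of impulse responses}
We proceed in three steps.
\begin{itemize}
\item[(S1)] Derive quadratic constraints that hold in the mean (Section~\ref{sec:mult}).
\item[(S2)] Realize every impulse response that satisfies them strictly (Section~\ref{sec:resp}).
\item[(S3)] Combine both by duality (Section~\ref{sec:analysis}).
\end{itemize}

\subsection{Two-index multipliers}\label{sec:mult}
Zames--Falb multipliers apply~\eqref{eq:fy} to two points of one run. Since $h$ does not depend on the noise, \eqref{eq:fy} also holds for points of two runs that share the noise up to some time and then separate. This leads to the class
\[
\cM_\ell=\Big\{(M_{ij})_{i,j=0}^{\ell} : M_{ij}\le0\text{ for }(i,j)\ne(0,0),\ \ \sum_{i,j}M_{ij}\ge0\Big\}.
\]
Zames--Falb multipliers correspond to matrices supported on the row $i=0$ and the column $j=0$. Let $a_k,\varphi_k,\psi_k$ be associated with $y_k$ by~\eqref{eq:ab}.

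\begin{lemma}\label{lem:iqc}
For $M\in\cM_\ell$ and $K\ge1$, every trajectory of~\eqref{eq:sys} satisfies
\[
\sum_{k<K}\sum_{i,j}M_{ij}\,\E\ip{\E_ka_{k+i}}{\E_kb_{k+j}}\ \ge\ -\frac{\mu^2M_{00}}4\sum_{k=K}^{K+\ell-1}\E\|y_k\|^2 .
\]
\end{lemma}
\begin{proof}
All second moments are finite because $\nabla h$ is Lipschitz. Integrating~\eqref{eq:fy} against the product of the conditional laws of $y_{k+i}$ and $y_{k+j}$ given $\cF_k$ yields
\[
\ip{\E_ka_{k+i}}{\E_kb_{k+j}}\le\E_k\varphi_{k+i}+\E_k\psi_{k+j},
\]
with equality for $i=j=0$. Put $S=\sum_{k<K}\E\ip{a_k}{b_k}\ge0$ and $S'=\sum_{k=K}^{K+\ell-1}\E\ip{a_k}{b_k}\ge0$. Since $\varphi,\psi\ge0$, we have $\sum_{k<K}\E(\varphi_{k+i}+\psi_{k+j})\le S+S'$. The left-hand side of the claim is therefore at least $(\sum M_{ij})S-M_{00}S'\ge-M_{00}S'$.
\end{proof}

\subsection{Responses and their realization}\label{sec:resp}
From now on $A_0$ is Schur.

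\begin{definition}[Response]
A \emph{response} $R$ consists of a matrix $\Omega\in\R^{q\times r}$ with $\Omega\Omega^\top=I_q$, where $r$ is arbitrary, and a finitely supported sequence $\beta_s\in\R^{p\times r}$, $s\ge0$. Starting from $\xi_0=\Bp\Omega$, it generates
\begin{equation}\label{eq:resp}
\xi_{s+1}=A_0\xi_s+B\beta_s,\qquad \alpha_s=\mu C\xi_s-\beta_s .
\end{equation}
We write $J_\Gamma(R)=\|\Gamma\xi\|_2^2$ and $c_{ij}(R)=\sum_{s\ge0}\ip{\alpha_{i+s}}{\beta_{j+s}}$. The response is \emph{admissible with margin $\delta>0$} if $c_{00}-c_{ij}\ge\delta$ for all $(i,j)\ne(0,0)$.
\end{definition}
Since $c_{ij}\to0$ as $i+j\to\infty$, admissibility implies $c_{00}\ge\delta$. Two responses can be mixed by concatenating columns. For $[\cos\theta\,R,\ \sin\theta\,R']$, the numbers $J_\Gamma$ and $c_{ij}$ are the convex combinations of those of $R$ and $R'$ with weights $\cos^2\theta$ and $\sin^2\theta$.

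\begin{lemma}[Reference response]\label{lem:ref}
If $C\Bp\ne0$, there are a response $R^\circ$ and $\vartheta>0$ such that $e=\alpha^\circ-\vartheta\beta^\circ$ satisfies
\[
\ip{e_s}{\beta^\circ_s}=0\ \text{ for all }s,\qquad \|e\|_2\|\beta^\circ\|_2\le\delta^\circ:=\tfrac14\vartheta\|\beta^\circ_0\|^2,\qquad \delta^\circ>0 .
\]
This response is admissible with margin $\delta^\circ$.
\end{lemma}
\begin{proof}
Choose $\tau\in(0,1)$ with $A_0+\tau\mu BC$ Schur, and put $\vartheta=(1-\tau)/\tau$, $\Omega^\circ=I$. Let $\beta^\circ_s=\tau\mu C\xi^\circ_s$ for $s<s_0$ and $\beta^\circ_s=0$ otherwise. Then $\beta_0^\circ\ne0$, and $e_s=0$ for $s<s_0$. As $s_0\to\infty$, the norm $\|\beta^\circ\|_2$ stays bounded and $\|e\|_2\to0$, so a large $s_0$ gives the stated properties. Finally, $c_{00}=\vartheta\|\beta^\circ\|_2^2$, and for $(i,j)\neq(0,0)$,
\[
c_{ij}\le\frac\vartheta2\sum_{s\ge i}\|\beta^\circ_s\|^2+\frac\vartheta2\sum_{s\ge j}\|\beta^\circ_s\|^2+\delta^\circ\le c_{00}-\delta^\circ .\qedhere
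\]
\end{proof}

The next result completes (S2). It is proved in Appendix~\ref{app:real}.

\begin{proposition}[Realization]\label{prop:real}
Let $C\Bp\ne0$. Then $\cJ(\Gamma)\ge J_\Gamma(R)$ for every $\Gamma$ and every admissible response $R$. Functions $h\in C^\infty$ and noises with finitely many values suffice for this bound.
\end{proposition}

\section{Optimization algorithms under noise}
\subsection{Analysis}\label{sec:analysis}
\subsubsection{An exact performance test}
For $v=(\xi_0,\beta_0,\dots,\beta_\ell)\in\R^{n+(\ell+1)p}$, define $\xi_i$ and $\alpha_i$ by~\eqref{eq:resp}. Define matrices $N_-,N_+$ and a symmetric matrix $Q(M)$, affine in $M$, by
\begin{gather*}
N_-v=(\xi_0,\beta_0,\dots,\beta_{\ell-1}),\qquad N_+v=(\xi_1,\beta_1,\dots,\beta_\ell),\\
v^\top Q(M)v=\|\Cp\xi_0\|^2+\sum_{i,j=0}^\ell M_{ij}\,\alpha_i^\top\beta_j .
\end{gather*}
The following is our main result. Its proof is in Appendix~\ref{app:main}.

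\begin{theorem}[Exact $H_2$-performance]\label{thm:main}
Consider~\eqref{eq:sys} with $A_0$ Schur and $C\Bp\ne0$, and let $\gamma>0$. Then $\gamma_\star<\gamma$ if and only if there are $\ell\ge1$, $M\in\cM_\ell$ and symmetric matrices $P,Z$ such that
\begin{subequations}\label{eq:lmi}
\begin{gather}
N_+^\top PN_+-N_-^\top PN_-+Q(M)\prec0,\label{eq:lmia}\\
\begin{bmatrix}\Bp&0\\0&I_{\ell p}\end{bmatrix}^{\!\top}P\begin{bmatrix}\Bp&0\\0&I_{\ell p}\end{bmatrix}\preceq\begin{bmatrix}Z&0\\0&0\end{bmatrix},\qquad \tr Z<\gamma^2 .\label{eq:lmib}
\end{gather}
\end{subequations}
\end{theorem}
The LMIs have size at most $\max(n,q)+(\ell+1)p$, independently of $d$. The sufficiency part uses only $\E_kw_k=0$ and $\E_kw_kw_k^\top=I_q$.

\begin{remark}\label{rem:delay}
The case $C\Bp=0$ reduces to the theorem. The state $x'_k=x_{k+1}-\Bp w_k$ is then $\cF_k$-measurable and obeys~\eqref{eq:sys} with $A_0\Bp$ in place of $\Bp$. Hence $\gamma_\star^2(\Bp)=\|\Cp\Bp\|^2+\gamma_\star^2(A_0\Bp)$. We repeat this until $CA_0^j\Bp\ne0$. If that never happens, then $y=0$ and the system is linear.
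\end{remark}

\subsubsection{The Triple Momentum Method}
Let $\rho_\star=1-1/\sqrt\kappa$. For $\rho\in[\rho_\star,1)$ put $L'=m/(1-\rho)^2\ge L$ and consider
\begin{equation}\label{eq:tmm}
\begin{aligned}
y_k&=\frac{2(1-\rho)z_k+\rho\tilde z_k}{2-\rho},& g_k&=\nabla H(y_k)+w_k,\\
z_{k+1}&=\rho z_k+(1-\rho)(y_k-g_k/m),\qquad& \tilde z_{k+1}&=y_k-g_k/L' ,
\end{aligned}
\end{equation}
with output $z_k$. This is the Triple Momentum Method~\cite{TMM} tuned for $\mathcal S_{m,L'}$, written as in~\cite{UTDT}. It has the form \eqref{eq:alg}, \eqref{eq:equil}. Its rate and the Lyapunov function we use are known from these references.

\begin{theorem}\label{thm:tmm}
Algorithm~\eqref{eq:tmm} has rate $\rho$ on $\mathcal S_{m,L}$, and
\begin{equation}\label{eq:tmmbound}
\gamma_\star^2\le\frac p{m^2}\,\frac{1-\rho}{1+\rho}\Big(1+\rho^3(2+\rho)\frac{L-m}{L'-m}\Big)\le\frac{2p(1-\rho)}{m^2}.
\end{equation}
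For the standard tuning $\rho=\rho_\star$ the first inequality is an equality:
\[
\gamma_\star^2=p\,(1-\rho_\star)(1-\rho_\star+\rho_\star^2+\rho_\star^3)/m^2 .
\]
This value is attained by $H=\frac L2\|\cdot\|^2$ under every white noise.
\end{theorem}

\begin{corollary}\label{cor:gap}
Let $p=1$ and $\rho=\rho_\star$. Let $\gamma_{\rm ZF}$ be the infimum of the levels that \cite[Theorem 6]{MSE} certifies for~\eqref{eq:tmm}, over all causal and anticausal multiplier lengths. As $\kappa\to\infty$,
\[
m\gamma_\star=(\sqrt2+o(1))\,\kappa^{-1/4},\qquad\text{whereas}\qquad m\gamma_{\rm ZF}\ge\tfrac14-o(1).
\]
\end{corollary}
Both statements are proved in Appendix~\ref{app:tmm}. The lower bound on $\gamma_{\rm ZF}$ holds for every output matrix with $DD^\dagger=1$. The output plotted in~\cite{MSE} is the average $\hat z_k=\rho^2\hat z_{k-1}+(1-\rho^2)z_k$, whose level is at most that of $z_k$ by convexity. The flattening of the curve reported there, with a value of about $0.29$ at $\kappa=1000$, is thus caused by the test. The true level tends to zero.

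\subsection{Synthesis}
Let $\gamma_{\rm opt}(\rho)$ be the infimum of $\gamma_\star$ under gradient noise over all algorithms \eqref{eq:alg}, \eqref{eq:equil} with rate $\rho$. The order $n$ and the output matrix $D$ are free.

\begin{theorem}\label{thm:design}
For all $\kappa>1$, $p\ge1$ and $\rho\in[\rho_\star,1)$,
\[
\frac2{27}\Big(\frac{\kappa-1}{\kappa+1}\Big)^3\,\frac{p(1-\rho)}{m^2}\ \le\ \gamma_{\rm opt}(\rho)^2\ \le\ 2\,\frac{p(1-\rho)}{m^2}.
\]
\end{theorem}
A proof is given in Appendix~\ref{app:design}. For $\kappa\ge2$, the family~\eqref{eq:tmm} is therefore optimal up to an absolute constant on the whole range $[\rho_\star,1)$. In comparison, the convex synthesis of \cite[Theorem 8]{MSE} is reported there not to go beyond the rate of gradient descent. For $\rho^2\ge\rho_\star$, upper bounds of the same order follow from the analysis of Nesterov's method in~\cite{AFGO}. Lower bounds for two-step methods on quadratics are in~\cite{MRJ2}.

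The lower bound cannot be obtained from quadratics. A long moving average of the output preserves the rate and makes the error on quadratics arbitrarily small. On other objectives, constant-step methods have a bias that averaging does not remove~\cite{DDB}. Our proof measures this effect by evaluating~\eqref{eq:lmia} at frequency zero.

\section{Structured objective functions}
Theorem~\ref{thm:main} does not use the special form of $A_0$. It therefore covers the parametrized gradients $H_1z+T^\top\nabla H_2(Tz)$ of~\cite{MSE}, with known $H_1\succ0$ and $T$, and with $H_2\in\mathcal S_{m,L}$. One takes $A_0=A+B(H_1+mT^\top T)C$ and replaces $B,C$ by $BT^\top,TC$.

Separability can be used without loss as well. Partition the rows of $y$ into blocks $y^\iota=C^\iota x$, and restrict the supremum defining $\cJ$ to $h(y)=\sum_\iota h^\iota(y^\iota)$ with $h^\iota\in\cH$.

\begin{theorem}\label{thm:struct}
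Let $A_0$ be Schur and $C^\iota\Bp\ne0$ for every $\iota$. Then Theorem~\ref{thm:main} holds for the separable class, with one matrix $M^\iota\in\cM_\ell$ per block and
$v^\top Qv=\|\Cp\xi_0\|^2+\sum_{\iota,i,j}M^\iota_{ij}(\alpha^\iota_i)^\top\beta^\iota_j$.
\end{theorem}
The proof is in Appendix~\ref{app:struct}.

\section{Conclusions and Outlook}
Zames--Falb multipliers are exact for dimension-free stability, but can be arbitrarily conservative for noise. Comparing two continuations of one noise history removes this conservatism and keeps the test convex.

Three questions remain open. First, the necessity part of Theorem~\ref{thm:main} uses large $d$ and a noise whose conditional law depends on the past. For fixed $d$, or for independent noise, the theorem gives only an upper bound in general, although the value in Theorem~\ref{thm:tmm} is exact in these settings too. Second, we have no bound on the length $\ell$ needed for a given accuracy. Third, the constants in Theorem~\ref{thm:design} do not match.

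\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition~\ref{prop:real}}\label{app:real}
We give each noise history its own, almost orthogonal, direction and let the loop react in that direction according to $R$. A finite-dimensional space holds only finitely many such directions, so histories must be forgotten from time to time. Around those times we pass slowly to the reference response.

\paragraph{A periodic family of responses.}
Put $R^\theta=[\cos\theta\,R^\circ,\ \sin\theta\,R]$ and let $r$ be its number of columns. All $R^\theta$ are admissible with a common margin $\delta\le\delta^\circ$. There is $n_0$ such that $\beta^\theta_s=0$ for all $s\ge n_0$ and all $\theta$. The matrices $\xi_s^\theta,\alpha_s^\theta$ and their $\theta$-derivatives decay exponentially in $s$, uniformly in $\theta$.

Fix $\varepsilon\in(0,\frac14)$ and a Lipschitz, $1$-periodic function $\chi:\R\to[0,\pi/2]$ that equals $0$ on $[-\varepsilon,\varepsilon]$ and $\pi/2$ on $[2\varepsilon,1-2\varepsilon]$. For a large integer $N$ put $\theta_t=\chi(t/N)$.

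\paragraph{The noise.}
Let $d=rd'$. Let $v_0,\dots,v_{d'}\in\R^{d'}$ be the unit vertices of a centered regular simplex. They have mean zero, covariance $I/d'$ and mutual inner products $-1/d'$. A \emph{letter} is a pair $(S,j)$, where $S$ is a signed $r\times r$ permutation matrix and $0\le j\le d'$. For each word $u$ of length less than $N$ and each $S$, choose an orthogonal matrix $O_{u,S}$. To the word $u$ followed by the letter $(S,j)$ assign
\[
U\big(u\,(S,j)\big)=S\otimes(O_{u,S}v_j)^\top\in\R^{r\times d}.
\]
For the empty word put $U(\emptyset)=0$. Nonempty words satisfy $U(u)U(u)^\top=I_r$. If $d'$ is large, we can arrange that, in the spectral norm,
\begin{equation}\label{eq:orth}
\|U(u)U(u')^\top\|_{\rm op}\le1/N\qquad\text{for all }u\ne u'.
\end{equation}
To see this, choose the $O_{u,S}$ independently from Haar measure. If two words use the same orthogonal matrix, the norm is $1/d'$. Otherwise it exceeds $1/N$ with probability at most $2\exp(-d'/(2N^2))$, by concentration on the sphere. For fixed $N$ the number of words is polynomial in $d'$, so a union bound applies. Fix such a choice.

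Draw letters $l_1,l_2,\dots$ independently and uniformly, and let $\cF_k$ be generated by $l_1,\dots,l_k$. For $jN<t\le(j+1)N$, $j\ge0$, let $u_t=l_{jN+1}\cdots l_t$. For $t\le0$ let $u_t=\emptyset$. Define
\[
w_{t-1}=\Omega^{\theta_t}U(u_t),\qquad t\ge1 .
\]
Averaging over $j$ gives $\E_{t-1}U(u_t)=0$. For uniform $S$, the entries of $\Omega^{\theta_t}S$ are uncorrelated with variance $1/r$. Hence $w$ is white.

\paragraph{The intended trajectory.}
A \emph{node} is a finite history $\omega=(l_1,\dots,l_k)$, $k\ge0$. The node with $k=0$ is the root. Put
\begin{gather*}
x(\omega)=\sum_{s<k}\xi_s^{\theta_{k-s}}U(u_{k-s}),\qquad
a(\omega)=\sum_{s<k}\alpha_s^{\theta_{k-s}}U(u_{k-s}),\qquad
b(\omega)=\sum_{s<k}\beta_s^{\theta_{k-s}}U(u_{k-s}),\\
\Psi(\omega)=\tfrac12\sum_{s<k}\ip{\alpha_s^{\theta_{k-s}}}{\beta_s^{\theta_{k-s}}}.
\end{gather*}
By~\eqref{eq:resp}, $x$, $b$ and $w$ satisfy the linear recursion in~\eqref{eq:sys}, and $\mu Cx=a+b$. The pair $(b,\Psi)$ depends only on $u_k,\dots,u_{k-n_0+1}$, so it takes finitely many values.

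\medskip\noindent\emph{Claim.} For large $N$ there is $\eta>0$ such that any two nodes $\omega,\omega'$ either have the same pair $(b,\Psi)$ or satisfy
\[
\Delta:=\ip{a(\omega)}{b(\omega)-b(\omega')}-\Psi(\omega)+\Psi(\omega')\ge\eta .
\]
Below, primes refer to $\omega'$, and $o(1)$ tends to zero as $N\to\infty$, uniformly in the nodes. Let
\[
\Pi=\{(i,j):0\le i<\sqrt N,\ 0\le j<n_0,\ u_{k-i}=u'_{k'-j}\ne\emptyset\}.
\]
Equal words have equal length, so $k-i\equiv k'-j$ modulo $N$ on $\Pi$. For large $N$, the difference $i-j$ is therefore constant on $\Pi$. We use~\eqref{eq:orth} and discard the terms of $a(\omega)$ with $s\ge\sqrt N$. This gives $\ip{a(\omega)}{b(\omega)}=2\Psi(\omega)+o(1)$ and
\begin{equation}\label{eq:delta}
\Delta=\Psi(\omega)+\Psi(\omega')-\sum_{(i,j)\in\Pi}\ip{\alpha_i^{\theta_{k-i}}}{\beta_j^{\theta_{k-i}}}+o(1).
\end{equation}
For $k<n_0$ we have $\Psi(\omega)=\frac\vartheta2\sum_{s<k}\|\beta_s^\circ\|^2$. For $k\ge n_0$ we have $\Psi(\omega)=\frac12c_{00}(R^{\theta_k})+o(1)$. Thus $\Psi\ge\delta/2-o(1)$ at every node except the root, where $\Psi=0$. There are three cases.

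\emph{Case 1: $\Pi$ is empty.} Then $\Delta\ge\delta/2-o(1)$, unless both nodes are the root.

\emph{Case 2: $\Pi$ is nonempty and $\operatorname{dist}(k,N\mathbb Z)>\varepsilon N/2$.} Modulo $N$, all times $k-i$ and $k'-j$ under consideration are within $2\sqrt N$ of $k$. Hence none of them is the beginning of a period. Equal words have equal prefixes. So $\Pi$ consists of all pairs $(i_0+s,j_0+s)$, $s\ge0$, that lie in its index range, where $(i_0,j_0)$ is its first element. If $(i_0,j_0)=(0,0)$, the pairs $(b,\Psi)$ agree. Otherwise~\eqref{eq:delta} gives
\[
\Delta=c_{00}(R^{\theta_k})-c_{i_0j_0}(R^{\theta_k})+o(1)\ge\delta-o(1).
\]

\emph{Case 3: $\Pi$ is nonempty and $\operatorname{dist}(k,N\mathbb Z)\le\varepsilon N/2$.} Then $k,k'\ge1$, and all angles in~\eqref{eq:delta}, $b(\omega)$ and $b(\omega')$ vanish. Thus
\[
\Delta=\frac\vartheta2\sum_{i<k}\|\beta^\circ_i\|^2+\frac\vartheta2\sum_{j<k'}\|\beta^\circ_j\|^2-\sum_{(i,j)\in\Pi}\big(\vartheta\ip{\beta^\circ_i}{\beta^\circ_j}+\ip{e_i}{\beta^\circ_j}\big)+o(1),
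\]
and $i<k$, $j<k'$ on $\Pi$. Suppose $(0,0)\notin\Pi$. As $i-j$ is constant, the index $0$ is missing from the first or from the second coordinates of $\Pi$. Lemma~\ref{lem:ref} then gives $\Delta\ge2\delta^\circ-\delta^\circ-o(1)$. If $(0,0)\in\Pi$, then $i=j$ on $\Pi$ and
\[
\Delta=\frac\vartheta2\sum_{i<k,\ (i,i)\notin\Pi}\|\beta^\circ_i\|^2+\frac\vartheta2\sum_{j<k',\ (j,j)\notin\Pi}\|\beta^\circ_j\|^2+o(1).
\]
If both sums vanish, the pairs $(b,\Psi)$ agree exactly. Otherwise $\Delta\ge\frac\vartheta2\min\{\|\beta_i^\circ\|^2:\beta_i^\circ\ne0\}-o(1)$. This proves the claim.

\paragraph{The objective function.}
Define
\[
\Phi(a)=\max_\omega\big\{\ip a{b(\omega)}-\Psi(\omega)\big\},\qquad
h_0(y)=\frac1\mu\min_a\big\{\Phi(a)+\tfrac12\|\mu y-a\|^2\big\}.
\]
The maximum has finitely many distinct pieces. By the claim, $\Phi$ is affine with gradient $b(\omega)$ on a ball around $a(\omega)$ whose radius does not depend on $\omega$. The scaled Moreau envelope $h_0$ is convex with $\mu$-Lipschitz gradient, and $\nabla h_0(y)=b$ if and only if $b\in\partial\Phi(\mu y-b)$. Hence $\nabla h_0=b(\omega)$ on a ball of fixed radius around $Cx(\omega)$.

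Convolve $h_0$ with a smooth probability density supported in a centered ball of smaller radius, and subtract the value at $0$. The result $h$ is smooth and convex with $\mu$-Lipschitz gradient, and $\nabla h(Cx(\omega))=b(\omega)$ for all $\omega$. The root gives $\nabla h(0)=0$, so $h\in\cH$. By induction, $x(l_1,\dots,l_k)$ is the state $x_k$ of~\eqref{eq:sys}.

\paragraph{The cost.}
The $U(u_t)$ are martingale differences with orthonormal rows, so $\E\|\Gamma x_k\|^2=\sum_{s<k}\|\Gamma\xi_s^{\theta_{k-s}}\|^2$. The time average converges to
\[
\frac1N\sum_{t=1}^NJ_\Gamma(R^{\theta_t})\ge(1-4\varepsilon-1/N)\,J_\Gamma(R).
\]
Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{A) Sufficiency.}
For $|z|=1$ and $0\ne\beta_0\in\mathbb C^p$, take $\beta_i=z^i\beta_0$ and $\xi_0=(zI-A_0)^{-1}B\beta_0$. Then $N_+v=zN_-v$, so~\eqref{eq:lmia} gives $v^*Q(M)v<0$. This implies the hypothesis of Lemma~\ref{lem:zf} for the Zames--Falb multiplier $\pi(z)=\sum M_{ij}z^{i-j}$, and it does so for every $d$. By causality and stability of $A_0$, there is a constant $c$ such that $\sum_{k\le K}\|x_k\|^2\le c\sum_{k<K}\|w_k\|^2$ along every path. Hence
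\begin{equation}\label{eq:lin}
\sum_{k\le K}\E\|x_k\|^2=O(K).
\end{equation}

Put $v_k=(x_k,\E_kb_k,\dots,\E_kb_{k+\ell})$. For this argument, \eqref{eq:resp} yields $\xi_i=\E_kx_{k+i}$ and $\alpha_i=\E_ka_{k+i}$. Moreover,
\[
N_-v_{k+1}=N_+v_k+(\Bp w_k,\eta_k)\qquad\text{with }\E_k\eta_k=0 .
\]
Let $V_k=\E\ip{N_-v_k}{PN_-v_k}$. By~\eqref{eq:lmib}, $V_{k+1}\le\E\ip{N_+v_k}{PN_+v_k}+\tr Z$. Since~\eqref{eq:lmia} is strict, there is $\varepsilon>0$, depending only on the LMI solution, such that
\[
V_{k+1}-V_k+\E\|\Cp x_k\|^2+\varepsilon\E\|x_k\|^2+\sum_{i,j}M_{ij}\E\ip{\E_ka_{k+i}}{\E_kb_{k+j}}\le\tr Z .
\]
We sum over $k<K$, apply Lemma~\ref{lem:iqc}, and bound $|V_K|$ using $\|b_k\|\le\mu\|Cx_k\|$. For a constant $c'$ this gives
\[
\sum_{k<K}\E\big(\|\Cp x_k\|^2+\varepsilon\|x_k\|^2\big)\le K\tr Z+V_0+c'\sum_{k=K}^{K+\ell}\E\|x_k\|^2 .
\]
By~\eqref{eq:lin}, every interval $[K,K+\sqrt K]$ contains an integer at which the last sum is $O(\sqrt K)$. The left-hand side is nondecreasing in $K$, so it is at most $K\tr Z+O(\sqrt K)$. Therefore $\cJ(\Cp)\le\tr Z<\gamma^2$ and $\cJ(I)\le\tr Z/\varepsilon$.

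\medskip\noindent\emph{B) Necessity.}
Let $\gamma_\star<\gamma_1<\gamma$. Choose $\varepsilon>0$ with $\cJ(\Cp)+\varepsilon\cJ(I)\le\gamma_1^2$, and let $\Gamma^\top\Gamma=\Cp^\top\Cp+\varepsilon I$. By Proposition~\ref{prop:real}, $J_\Gamma(R)\le\gamma_1^2$ for every admissible $R$.

Let $\mathcal I$ be the one-point compactification of the set of index pairs $(i,j)\ne(0,0)$. Each response defines a continuous function $g_R$ on $\mathcal I$ by $g_R(i,j)=c_{00}-c_{ij}$ and $g_R(\infty)=c_{00}$. Since responses can be mixed, the set of all $(J_\Gamma(R),g_R)$ is convex in $\R\times C(\mathcal I)$. It does not meet the open convex set $\{(t,g):t>\gamma_1^2,\ \min g>0\}$. The Hahn--Banach theorem gives $\lambda\ge0$ and a finite nonnegative measure $\nu$ on $\mathcal I$, not both zero, with
\[
\lambda J_\Gamma(R)+\int g_R\,d\nu\le\lambda\gamma_1^2\qquad\text{for all responses }R.
\]
The response $R^\circ$ excludes $\lambda=0$, so we take $\lambda=1$.

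We next truncate $\nu$. Write $\|R\|^2=\|\xi\|_2^2+\|\beta\|_2^2$. Since $c_{00}\le\frac12\|\mu C\xi\|_2^2-\frac12\|\beta\|_2^2$, there are $\varepsilon_1,\varepsilon_2>0$ such that $\varepsilon\|\xi\|_2^2\ge\varepsilon_1c_{00}+3\varepsilon_2\|R\|^2$ for all $R$. Also, $|c_{ij}|\le c''\|R\|^2$ with $c''$ independent of $i,j,R$. Put $M_{00}=\nu(\mathcal I)+\varepsilon_1$, and $M_{ij}=-\nu(\{(i,j)\})$ for the other $i,j\le\ell$. Then $M\in\cM_\ell$, and for large $\ell$,
\begin{equation}\label{eq:coer}
J_{\Cp}(R)+\sum_{i,j}M_{ij}c_{ij}(R)+2\varepsilon_2\|R\|^2\le\gamma_1^2\qquad\text{for all }R .
\end{equation}

For $\xi_0\in\R^n$ and a square summable sequence $\beta$ in $\R^p$, put $v_s=(\xi_s,\beta_s,\dots,\beta_{s+\ell})$ and
\[
F(\xi_0,\beta)=\sum_{s\ge0}v_s^\top\big(Q(M)+\varepsilon_3I\big)v_s,\qquad \varepsilon_3=\varepsilon_2/(\ell+1).
\]
This is a bounded quadratic form. By~\eqref{eq:coer}, the sum of $F+\varepsilon_2\|\beta\|_2^2$ over the columns of any response is at most $\gamma_1^2$. Take $\Omega=[\,I\ \ 0\,]$ and scale the last column of $\beta$ to infinity. This shows $F(0,\beta)\le-\varepsilon_2\|\beta\|_2^2$, first for finitely supported $\beta$ and then, by continuity, for all $\beta$.

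Partial suprema of $F$ over entries of $\beta$ are therefore finite quadratic forms in the remaining variables. Define $P$ and $Z$ by
\[
(N_-v_0)^\top P(N_-v_0)=\sup_{(\beta_s)_{s\ge\ell}}F(\xi_0,\beta),\qquad
u^\top Zu=\sup_\beta F(\Bp u,\beta).
\]
The matrix inequality in~\eqref{eq:lmib} holds by definition, and responses with $\Omega=I$ give $\tr Z\le\gamma_1^2<\gamma^2$. Finally, split off the term $s=0$ of $F$ and maximize over $(\beta_s)_{s>\ell}$. This yields $N_-^\top PN_-\succeq Q(M)+\varepsilon_3I+N_+^\top PN_+$, which implies~\eqref{eq:lmia}.\qed

\subsection{Proofs of Theorem~\ref{thm:tmm} and Corollary~\ref{cor:gap}}\label{app:tmm}
\begin{proof}[Proof of Theorem~\ref{thm:tmm}]
Let $z^\star=0$ and $\mu'=L'-m\ge\mu$. As $\nabla h$ is $\mu'$-Lipschitz, we may use \eqref{eq:ab} and \eqref{eq:fy} with $\mu'$ in place of $\mu$. With $\zeta_k=mz_k/(1-\rho)$, algorithm~\eqref{eq:tmm} reads
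\begin{equation}\label{eq:tmm2}
\zeta_{k+1}=\rho\zeta_k-b_k-w_k,\qquad L'\tilde z_{k+1}=a_k-w_k,\qquad a_k+b_k=\mu'y_k=2\rho\zeta_k+\rho^2L'\tilde z_k .
\end{equation}
For $k\ge1$ we obtain $a_k-\rho^2a_{k-1}=2\rho\zeta_k-b_k-\rho^2w_{k-1}$. By~\eqref{eq:fy} and $\psi_k\ge0$,
\[
\varphi_k-\rho^2\varphi_{k-1}\le\ip{b_k}{a_k-\rho^2a_{k-1}}=\rho^2\|\zeta_k\|^2-\|\rho\zeta_k-b_k\|^2-\rho^2\ip{b_k}{w_{k-1}} .
\]
Hence $V_k=\E(\|\zeta_k\|^2+\varphi_{k-1})$ satisfies
\begin{equation}\label{eq:lyap}
V_{k+1}\le\rho^2V_k+\E\|w_k\|^2-\rho^2\,\E\ip{b_k}{w_{k-1}} .
\end{equation}
By~\eqref{eq:tmm2}, $y_k=\bar y_k-\rho(2+\rho)w_{k-1}/\mu'$, where $\bar y_k$ is $\cF_{k-1}$-measurable. Since $\E\|w_{k-1}\|^2=p$,
\begin{equation}\label{eq:inn}
-\E\ip{b_k}{w_{k-1}}=\E\ip{\nabla h(\bar y_k)-\nabla h(y_k)}{w_{k-1}}\le p\,\rho(2+\rho)\mu/\mu' .
\end{equation}
Thus $\limsup_k V_k\le p\,(1+\rho^3(2+\rho)\mu/\mu')/(1-\rho^2)$. Multiplying by $(1-\rho)^2/m^2$ gives the first bound in~\eqref{eq:tmmbound} for $\cJ(D)$. The second follows from $1+2\rho^3+\rho^4=(1+\rho)(1-\rho+\rho^2+\rho^3)$.

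Next, $\ip{a_k}{b_k}\ge0$ gives $\|a_k\|\le\mu'\|y_k\|$, so
\[
L'\|\tilde z_{k+1}\|\le\rho^2L'\|\tilde z_k\|+2\rho\|\zeta_k\|+\|w_k\| .
\]
This shows $\cJ(I)<\infty$. For $w=0$ and any initial state, the same inequality and~\eqref{eq:lyap} give the rate $\rho$.

If $\rho=\rho_\star$ and $H=\frac L2\|\cdot\|^2$, then $\mu'=\mu$, $a_k=0$ and $\varphi_k=0$. In this case \eqref{eq:lyap} and \eqref{eq:inn} are equalities, so the bound is attained.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The first statement follows from Theorem~\ref{thm:tmm}. The LMI of \cite[Theorem 6]{MSE} is a dissipation inequality for~\eqref{eq:resp} in series with a stable filter that realizes a Zames--Falb multiplier $\pi$. Its trace condition bounds by $\gamma^2$ the storage at $\xi_0=B$ with zero filter state. Summing the inequality along a response with $\Omega=1$, and absorbing a factor $2$ into $\pi$, gives
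\begin{equation}\label{eq:toep}
\sum_j\pi_jr_j\le\gamma^2,\qquad r_j=\sum_s\alpha_{s+j}\beta_s,
\end{equation}
where both sequences vanish at negative times. By~\eqref{eq:equil}, the constant input $\beta=1$ has the equilibrium $\xi=-D^\dagger/m$, $\alpha=-\kappa$. Evaluating the dissipation inequality there gives $m^{-2}-\kappa\pi(1)\le0$, that is, $\pi(1)\ge1/(mL)$.

Now choose
\[
t=\rho^2+\frac{\rho^2}{(1-\rho)(1+\rho)^2},\qquad \beta_0=-(t+\rho),\qquad \beta_1=\rho t,\qquad \beta_s=0\ \ (s\ge2).
\]
In the coordinates of~\eqref{eq:tmm2}, the response starts at $\zeta_0=L\tilde z_0=-1$. Then $\zeta_1=t$, $\zeta_s=0$ for $s\ge2$, and
\[
\alpha_0=t-\rho-\rho^2,\qquad \alpha_s=\rho^{2(s-1)}(\rho^2\alpha_0+\rho t)\quad(s\ge1).
\]
For large $\kappa$ all $\alpha_s$ are positive. Hence $r_j=\alpha_j(\rho^3t-t-\rho)<0$ for $j\ge1$, $r_j=0$ for $j\le-2$, and $r_{-1}=\rho t\alpha_0>0$. Expanding gives
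\[
r_0-r_{-1}=\rho^2(1+\rho+t)-(1-\rho)(1+\rho)^2\,t\,(t-\rho^2)=\rho^2(1+\rho)>0 .
\]
So $r_j\le r_0$ for all $j$, and~\eqref{eq:toep} yields $\gamma^2\ge\pi(1)r_0\ge(1-\rho)^2r_{-1}/m^2$. As $\kappa\to\infty$ we have $(1-\rho)t\to\frac14$, and therefore $(1-\rho)^2r_{-1}\to\frac1{16}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}\label{app:design}
The upper bound is Theorem~\ref{thm:tmm}. For the lower bound, take an algorithm with rate $\rho$ and $\gamma_\star<\infty$. Quadratic objectives show that $A+\lambda'BC$ has spectral radius at most $\rho$ for all $\lambda'\in[m,L]$. Put
\[
\sigma=\frac{L-m}{L+m},\qquad \lambda=\frac{2mL}{L+m},\qquad T(z)=C(zI-A-\lambda BC)^{-1}B=\sum_{s\ge0}T_sz^{-s-1}.
\]
Then $L-\lambda=\sigma L$ and $\lambda-m=\sigma m$. By~\eqref{eq:equil}, $T(1)=-I/\lambda$.

\paragraph{Step 1: $\gamma_\star^2\ge\sigma^2\sum_s\|T_s\|^2$.}
Assume first that $CB\ne0$. For $\gamma>\gamma_\star$, Theorem~\ref{thm:main} provides a solution of~\eqref{eq:lmi}. Test~\eqref{eq:lmia} with $\beta_i=\beta_0\ne0$ for all $i$ and $\xi_0=-D^\dagger\beta_0/m$. Then $N_+v=N_-v$ and $\alpha_i=-\kappa\beta_0$, so $\sum M_{ij}\ge1/(mL)$.

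Next take $\xi_s=(A+\lambda BC)^sB$ and $\beta_s=\sigma mT_s$. These exponentially decaying sequences satisfy~\eqref{eq:resp} with $\alpha_s=\sigma LT_s$. The Cauchy--Schwarz inequality gives $c_{ij}\le c_{00}=\sigma^2mL\sum_s\|T_s\|^2$. Summing~\eqref{eq:lmia} along the sequences and using~\eqref{eq:lmib}, we get
\[
\gamma^2>\tr Z\ge\sum_{i,j}M_{ij}c_{ij}\ge c_{00}\sum_{i,j}M_{ij}\ge\sigma^2\sum_s\|T_s\|^2 .
\]
If $CB=0$, let $j$ be minimal with $CA_0^jB\ne0$. It exists because $T(1)\ne0$. By Remark~\ref{rem:delay}, replacing $\Bp$ by $A_0^jB$ does not increase $\gamma_\star$. Since $T_s=0$ for $s<j$ and $\xi_j=A_0^jB$, the same argument applies to the sequences started at time $j$.

\paragraph{Step 2: $\sum_s\|T_s\|^2\ge8\sigma p(1-\rho)/(27\lambda^2)$.}
The function $Y=\sigma(I+\lambda T)$ is holomorphic on $\mathcal O=\{|z|>\rho\}\cup\{\infty\}$, and $Y(1)=0$. On $\mathcal O$, the matrix $I-(\lambda'-\lambda)T(z)$ is invertible for all $\lambda'\in[m,L]$. So $Y(z)$ has no eigenvalue of the form $\sigma\lambda'/(\lambda'-\lambda)$, and these numbers fill $(-\infty,-1]\cup[1,\infty)$.

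The map $s\mapsto2s/(1+s^2)$ is conformal from the unit disk onto the complement of these two rays. Applying its inverse to $Y$ by the holomorphic functional calculus gives a holomorphic matrix function $S$ with spectral radius below one and $S(1)=0$. The map $\nu(z)=\rho(z-1)/(z-\rho^2)$ is conformal from $\mathcal O$ onto the unit disk, so $S/\nu$ is holomorphic. The spectral radius of a holomorphic matrix function is subharmonic~\cite{Ves}. By the maximum principle, the spectral radius of $S(z)$ is at most $|\nu(z)|$. For real $x>1$, the eigenvalues of $Y(x)$ therefore have modulus at most
\[
\frac{2\nu(x)}{1-\nu(x)^2}=\frac{2\rho(x-1)(x-\rho^2)}{(1-\rho^2)(x^2-\rho^2)}\le\frac{x-1}{1-\rho}.
\]
Take $x=1+\sigma(1-\rho)/3$. The eigenvalues of $I+\lambda T(x)$ then have modulus at most $1/3$. Hence $|\tr T(x)|\ge2p/(3\lambda)$ and $\|T(x)\|^2\ge4p/(9\lambda^2)$. By the Cauchy--Schwarz inequality,
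\[
\sum_s\|T_s\|^2\ge(x^2-1)\|T(x)\|^2\ge\frac{2\sigma(1-\rho)}3\cdot\frac{4p}{9\lambda^2}.
\]
The two steps and $\lambda\le2m$ give the lower bound.\qed

\subsection{Proof of Theorem~\ref{thm:struct}}\label{app:struct}
For sufficiency, apply Lemma~\ref{lem:iqc} to each block. The sum of the blockwise Zames--Falb IQCs is again an IQC, so \cite[Theorem 1]{MSE} yields~\eqref{eq:lin} as before. The rest of part A) of Appendix~\ref{app:main} is unchanged.

For necessity, define $c^\iota_{ij}$ from the rows of block $\iota$, and call a response admissible if each block has a positive margin. As $C^\iota\Bp\ne0$, one sufficiently large $s_0$ in Lemma~\ref{lem:ref} works for all blocks. In Appendix~\ref{app:real} we use one noise for all blocks. The proof of the claim applies to the rows of each block separately and produces functions $h^\iota\in\cH$ whose sum generates the intended trajectory. In part B) of Appendix~\ref{app:main}, we replace $\mathcal I$ by the disjoint union of one copy per block and read off $M^\iota$ from the restriction of $\nu$ to the corresponding copy. Since $\sum_\iota c^\iota_{00}=c_{00}$, the truncation and the construction of $P$ and $Z$ are unchanged.\qed

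\end{document}
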